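# Ranking with Partitioning on Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform value case of Boardman's Rank Maximization problem asks for as many disjoint connected sets of $k$ vertices as possible in a graph on $n$ vertices. Boardman attains the trivial upper bound $\lfloor n/k\rfloor$ in connected circulant graphs by cutting up a Hamiltonian path. We prove lower bounds for all connected vertex-transitive graphs, where such a path is only conjectured to exist. For an absolute constant $C$, the bound $\lfloor n/k\rfloor$ is attained whenever $k\ge Cn^{1-1/1500}$. More generally, whatever the degree, the vertices can be partitioned into $q$ connected sets of any prescribed sizes, provided each size is at least $Cq^{1410}$. For every $k$, there are at least $\lfloor(1-Ck^{-1/100})n/k\rfloor$ sets. Finally, we construct regular graphs with arbitrarily high connectivity and at most three vertex orbits in which, for suitable $k$, only an arbitrarily small fraction of $n/k$ is attainable.

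## 1 Introduction

Where an item stands in a ranking depends on how its competitors are grouped. A region with ten hospitals comes first if its surroundings are divided into regions with nine each, and last if they are divided into regions with eleven each. Boardman [1] models this with a similarity graph in which only connected sets may be grouped. Suppose all items have equal value and the special subset has $k$ of them. Pushing it as far down as possible then amounts to finding the largest number $\nu_k$ of disjoint connected $k$-sets among the $n$ remaining vertices.

Clearly $\nu_k\le\lfloor n/k\rfloor$. Boardman obtains equality for connected circulant graphs from a Hamiltonian path, and suggests that $(k-1)$-regular graphs always reach a constant fraction of this bound. How far beyond circulant graphs can the full bound be reached?

We show that vertex-transitivity suffices, exactly when $k$ is large relative to $n$ and asymptotically as $k\to\infty$. There is an absolute constant $C$ such that every connected vertex-transitive graph has the following properties.

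- It can be partitioned into connected sets of any sizes $n_1,\dots,n_q\ge Cq^{1410}$ that sum to $n$ (Theorem 4.2). In particular, $\nu_k=\lfloor n/k\rfloor$ for $k\ge Cn^{1-1/1500}$.
- For every $k$, it satisfies $\nu_k\ge\lfloor(1-Ck^{-1/100})n/k\rfloor$ (Theorem 4.4).

In contrast, regularity, high connectivity and having at most three vertex orbits do not together guarantee any positive fraction of $n/k$. For $(k-1)$-regular graphs, the fraction suggested in [1] cannot exceed $1/2$ (Theorem 5.1). We have not optimized the exponents.

Section 2 sets up the problem and proves a packing lemma for general graphs. Section 3 shows that a vertex-transitive graph is either a chain of small cells or hard to separate. Section 4 proves the lower bounds, Section 5 gives the examples, and Section 6 lists what remains open.

Equality for all $k$ would follow from Lovász's conjecture that connected vertex-transitive graphs have Hamiltonian paths. This is known for large dense vertex-transitive graphs [2] and large moderately dense Cayley graphs [3]; see also [4] on almost spanning cycles. For general vertex-transitive graphs, Babai's cycle of length $\Omega(\sqrt n)$ [5] was recently improved to $n^{2/3-o(1)}$ [6], to $n^{1-o(1)}$ [7], and by Ma and Zhao to $\Omega(n)$ [8]. Cutting up the last of these gives a constant fraction of $n/k$. A draft titled *Lovász conjecture holds asymptotically*, which we have not seen, is cited in [9] as in preparation. A path through $(1-o(1))n$ vertices would give Theorem 4.4 with an $o(1)$ error term, but would not by itself give the exact Theorem 4.2. The closest exact result we know is the Győri–Lovász theorem [10, 11], which allows only as many parts as the connectivity, and hence at most three in a cubic graph. In arbitrary graphs, Casel et al. [12] approximate $\nu_k$ within a factor of 3.

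Our preliminary lemmas rest on known ideas. Lemma 2.2 is extracted from Győri's proof, as presented by Hoyer and Thomas [13]. Section 3 proves a weak form of the structure theorem of DeVos and Mohar [14]. It uses a ball-counting argument of Benjamini, Finucane and Tessera [15], and averaging over shortest paths in the manner of Babai and Szegedy [16] and Coulhon and Saloff-Coste [17]. The new results are in Sections 4 and 5.

## 2 The Uniform Value Case of the Problem

The special subset $S^*$ enters the uniform value case only through its size $k$. We therefore write $G=(V,E)$ for the graph left after deleting it, and put $n=|V|$. A vertex set is *connected* if it induces a connected subgraph. As in [1], a *$k$-component* is a connected set of $k$ vertices. Let $\nu_k(G)$ be the maximum number of disjoint $k$-components. For $A\subset V$, let $N(A)$ be the set of vertices outside $A$ with a neighbor in $A$. All implicit constants are absolute.

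Consider a partition of $V$ into $c$ connected sets, of which $l$ have more than $k$ vertices and $m$ have exactly $k$. In the maximization problems, the *rank* of $S^*$ is $l+m+1$ and its *percentile* is $(l+m/2+1/2)/(c+1)$.

**Lemma 2.1.** *If $G$ is connected and $n>k$, the maximum rank is $\nu_k(G)+1$ and the maximum percentile is $1-1/(2\nu_{k+1}(G)+2)$.*

*Proof.* A connected set contains connected sets of all smaller sizes, so $l+m\le\nu_k(G)$ and $l\le\nu_{k+1}(G)$. The percentile is at most $(l+1/2)/(l+1)$. For equality, take a maximum family of disjoint $k$-components or $(k+1)$-components, respectively, and add the remaining vertices one at a time to adjacent sets. ∎

We use three classical results.

- **Győri–Lovász [10, 11].** Let $v_1,\dots,v_q$ be distinct vertices of a $q$-connected graph, and let $n_1,\dots,n_q$ be positive integers summing to its order. Then its vertices can be partitioned into connected sets $V_i\ni v_i$ with $|V_i|=n_i$.
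- **Watkins [18].** A connected vertex-transitive graph of degree $d$ has connectivity at least $2d/3$. In particular, it is 2-connected if $n\ge3$.
- **Babai [5].** A connected vertex-transitive graph with $n\ge4$ has a cycle of length at least $\sqrt{3n}$.

The case $q=2$ of the first result gives the following *splitting property*. Suppose a graph on $F\cup\{x,y\}$ becomes 2-connected when the edge $xy$ is added. Then for every integer $0\le a\le|F|$, there is a set $A\subset F$ of size $a$ such that $A\cup\{x\}$ and $(F\setminus A)\cup\{y\}$ are connected.

The next lemma records what Győri's argument gives with no connectivity assumption.

**Lemma 2.2.** *Let $R_1,\dots,R_q$ be disjoint nonempty connected sets in a graph, and let $n_i\ge|R_i|$ be integers. There are disjoint connected sets $V_i\supset R_i$ with $|V_i|\le n_i$, a set $U\subset\bigcup_iV_i$, and a set $Z$ of at most $q$ vertices outside $\bigcup_iR_i$, such that:*

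*(a) if $|V_i|<n_i$, then $V_i\subset U$;*

*(b) if $V_i$ meets $U$, then $R_i\subset U$;*

*(c) $N(U)\subset Z\cup\bigcup_iR_i$.*

*Proof.* Contract each $R_i$ to a single *root*, reducing $n_i$ accordingly. Take a family $(V_i)$ of maximum total size, and from now on consider only families with these same sizes $|V_i|$. A *hole* is a vertex in no $V_i$. For a non-root $w\in V_i$, let $D(w)$ be the component of $V_i-w$ containing the root.

Let $U_0$ be the union of the $V_i$ with $|V_i|<n_i$. A *cascade* is a sequence of distinct vertices $w_1,\dots,w_t$, none a root or a hole, such that
$$w_j\in N(U_{j-1}),\qquad\text{where } U_j=U_{j-1}\cup D(w_j).$$
If $w,w'\in V_i$ are non-roots and $w'\notin D(w)\cup\{w\}$, then $D(w')\supset D(w)\cup\{w\}$. Hence, if $w$ is the last cascade vertex in $V_i$, then $U_t\cap V_i=D(w)$, and this set contains all earlier cascade vertices in $V_i$.

Choose a family and a cascade that maximize $(|U_1|,|U_2|,\dots)$ lexicographically, padding with zeros. Call a family with a cascade *good* if its sequence is an initial segment, possibly empty, of this optimal sequence. We claim that in a good pair no hole is adjacent to $U_t$.

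Take a counterexample with $t$ minimum, and let $a$ be such a hole. Then $t\ge1$, since the total size is maximum. By minimality of $t$, the hole $a$ is not adjacent to $U_{t-1}$, so it is adjacent to $D(w_t)$. Say $w_t\in V_i$.

- Suppose $V_i\ne D(w_t)\cup\{w_t\}$. Among the other vertices of $V_i$, let $u$ be farthest from $w_t$ within $V_i$. Replace $V_i$ by the connected set $V_i-u+a$. The sets $U_0,\dots,U_{t-1}$ are unchanged and $U_t$ grows, contradicting optimality.
- Suppose $V_i=D(w_t)\cup\{w_t\}$. Replace $V_i$ by $D(w_t)\cup\{a\}$. Again $U_0,\dots,U_{t-1}$ are unchanged. Now $w_t$ is a hole adjacent to $U_{t-1}$, contradicting minimality of $t$.

This proves the claim. Let $U$ be the final set of the optimal cascade, and let $Z$ consist of the last cascade vertex of each $V_i$ that has one. Properties (a) and (b) hold by construction. Property (c) holds because $N(U)$ contains no hole and the cascade cannot be extended. ∎

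## 3 Structure of Vertex-Transitive Graphs

In Sections 3 and 4, $G$ is connected and vertex-transitive. Let $B(v,r)$ be the ball of radius $r$ around $v$, written $B(r)$ when the center does not matter. Let $\rho(s)$ be the least $r$ with $|B(r)|\ge s$.

**Definition 3.1.** $G$ is *$S$-narrow* if $V$ can be partitioned into connected *cells* $X_1,\dots,X_M$, each with at most $S$ vertices, such that consecutive cells are adjacent and no other two cells are, except possibly $X_1$ and $X_M$.

We allow $M=1$, so a graph that is not $S$-narrow has $n>S$. The balls of such a graph grow faster than linearly.

**Lemma 3.2.** *If $G$ is not $S$-narrow, then $\rho(s)+1\le700s^{4/5}$ for $1\le s\le S/4$.*

*Proof.* Let $i\ge0$ be least with $4^i\ge s$, and put $h=3^i$. Then $4^i\le S$ and $h\le(4s)^{4/5}$, so it suffices to show $|B(200h)|\ge4^i$. Suppose this fails.

A *tripod* consists of a shortest path $P$ of length $2h$ with midpoint $p$, and a vertex $y$ with $\operatorname{dist}(y,p)=\operatorname{dist}(y,P)=h$. Suppose one exists. For $j<i$, take $p$ and the three vertices at distance $3^j$ from $p$ along $P$ and toward $y$. Their pairwise distances are at least $3^j$. The four balls of radius $(3^j-1)/2$ around them are therefore disjoint, and they lie in $B(p,(3^{j+1}-1)/2)$. Induction gives $|B(h)|\ge4^i$. So there is no tripod.

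Put $t=20h$ and choose a maximal set of *centers* at pairwise distances greater than $t$. Assign each vertex to its nearest center, breaking ties by a fixed order of the centers. The resulting cells are connected and have at most $|B(t)|\le S$ vertices. We show that each cell is adjacent to at most two others, which makes $G$ $S$-narrow.

Fix a center $p$. Since $n>|B(10t)|$, transitivity makes $p$ the midpoint of a shortest path $P$ of length $10t$. For $v\in B(p,2t+1)$, choose a nearest vertex of $P$, and let $f(v)$ be its signed position, with $f(p)=0$. Then $|f(v)|\le4t+2\le5t-h$. As there is no tripod, $\operatorname{dist}(v,P)<h$. Thus for all $u,v\in B(p,2t+1)$,
$$\bigl|\operatorname{dist}(u,v)-|f(u)-f(v)|\bigr|<2h.$$

Suppose the cell of $p$ is adjacent to three others. Their centers lie in $B(p,2t+1)$, and $f$ has the same sign on two of them, say $a$ and $b$. We may assume $f(a)>18h$ and $f(b)>f(a)+18h$. Let $uv$ be an edge from the cell of $p$ to the cell of $b$. If $f(u)\ge f(a)-3h$, then
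$$\operatorname{dist}(u,a)<f(u)-f(a)+8h<f(u)-2h<\operatorname{dist}(u,p),$$
which is impossible. Hence $f(v)<f(u)+3h<f(a)$. But then $\operatorname{dist}(v,b)>f(a)-f(v)+16h>\operatorname{dist}(v,a)$, which is also impossible. ∎

A *step of radius $r$* from $v$ chooses a uniformly random vertex of $B(v,r)$ and follows a uniformly random shortest path to it. A step from a uniformly random vertex ends at a uniformly random vertex. Moreover, for every vertex $x$,
$$\sum_{v\in V}\Pr[\text{the step from $v$ visits $x$}]\le r+1.\tag{1}$$
Indeed, the sum does not depend on $x$, and each path has at most $r+1$ vertices. The same bound holds if the target is chosen uniformly at distance exactly $r$.

Define $\beta(z)=4\cdot11200^5z^6$.

**Lemma 3.3.** *Let $z\ge1$, and suppose $G$ is not $\beta(z)$-narrow. If $|Z|\le z$, then $G-Z$ has a component that has more than $n/2$ vertices and misses at most $\beta(z)$ vertices of $G$. Consequently, if $|W|\le n/2$ and $|N(W)|\le z$, then $|W|\le\beta(z)$.*

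*Proof.* Call $v\notin Z$ *$r$-exposed* if at most half of $B(v,r)$ lies in its component of $G-Z$. A step of radius $r$ from such a vertex visits $Z$ with probability at least $1/2$. By (1), there are at most $2z(r+1)$ such vertices.

Let $K$ be a component with $|K|\le n/2$, and let $\delta$ be the largest distance in $G$ between two of its vertices. We claim that
$$|K|\le2z(\delta+1).\tag{2}$$
If $\delta$ is the diameter of $G$, all of $K$ is $\delta$-exposed, and (2) follows. Otherwise, every path from $v\in K$ to a vertex at distance exactly $\delta+1$ from $v$ visits $Z$. Then (1) gives $|K|\le z(\delta+2)$, which implies (2).

Put $s=(11200z)^5$ and $r=\rho(s)$. Lemma 3.2 gives $16z(r+1)\le s\le|B(r)|$. Split $K$ into nonempty layers $K_0,\dots,K_\delta$ by distance in $G$ from one end of a farthest pair. For $v\in K_i$, the set $B(v,r)\cap K$ lies in $\bigcup_{|j-i|\le r}K_j$. By (2), the average size of this union over $i$ is at most $4z(r+1)$. For at least half of the indices $i$, its size is therefore at most $|B(r)|/2$, and then all of $K_i$ is $r$-exposed.

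So $K$ contains at least $(\delta+1)/2\ge|K|/(4z)$ exposed vertices. The components of size at most $n/2$ thus contain at most $8z^2(r+1)\le zs/2$ vertices in total. Together with $Z$, this is at most $\beta(z)<n$ vertices, proving the first assertion. For the second, take $Z=N(W)$, so that $W$ is a union of components of $G-Z$. ∎

## 4 Lower Bounds for Vertex-Transitive Graphs

### 4.1 Narrow Case

A chain of small cells can be cut at any position.

**Theorem 4.1.** *If $G$ is $S$-narrow, then for all integers $n_1,\dots,n_q\ge2S$ summing to $n$, there is a partition of $V$ into connected sets of these sizes.*

*Proof.* We may assume $q\ge2$, so $G$ is 2-connected. List the vertices cell by cell. For $1\le i<q$, mark the cell containing position $n_1+\dots+n_i$. The marked cells are distinct, no two are consecutive, and $X_1$ and $X_M$ are unmarked.

Let $X_c$ be marked. Contract $X_{c-1}$ to $x$ and $X_{c+1}$ to $y$, and consider the graph on $X_c\cup\{x,y\}$ with the edge $xy$ added. Deleting $x$ or $y$ leaves it connected, because $X_c$ is connected and adjacent to both. Deleting $v\in X_c$ leaves it connected, because $G-v$ is connected and $N(X_c)\subset X_{c-1}\cup X_{c+1}$.

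By the splitting property, we can attach any number of vertices of $X_c$ to $X_{c-1}$ and the rest to $X_{c+1}$. Doing so with the required number at each marked cell gives the partition. ∎

### 4.2 Few Subsets Case

For graphs that are not narrow, we reserve segments of a path between consecutive parts and use them to correct the sizes produced by Lemma 2.2. The difficulty is that reserving longer segments could create larger errors. We prevent this by first enlarging the path to a set of minimum edge boundary. The error is then bounded in terms of $q$ alone, however long the path is.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. If $G$ is connected and vertex-transitive, and the integers $n_1,\dots,n_q\ge Cq^{1410}$ sum to $n$, then $V$ can be partitioned into connected sets of sizes $n_1,\dots,n_q$.*

*Proof.* Assume $q\ge2$, and set
$$b=\beta(4q^3)+q,\quad J=4q^2b,\quad \lambda=q(b+1+2bJ),\quad \ell=\beta(\lambda)+1,\quad S=\beta(2q\ell).$$
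These are $O(q^{18})$, $O(q^{20})$, $O(q^{39})$, $O(q^{234})$ and $O(q^{1410})$, respectively. We may thus assume $n_i\ge2S$ for all $i$.

By Theorem 4.1, we may assume $G$ is not $S$-narrow, so Lemma 3.3 applies for all $z\le2q\ell$. By the theorems of Watkins and Győri–Lovász, we may also assume that the degree $d$ is less than $2q$.

*Step 1: Enlarging a path.* By Babai's theorem, $G$ has a path $P$ on $\ell$ vertices. Let $x$ and $y$ be its ends. Call a set $Y\supset V(P)$ *admissible* if $|Y|\le n/2$ and $G[Y]+xy$ is 2-connected. The set $V(P)$ is admissible. Choose an admissible $Y$ with the fewest edges leaving it. Then $|N(Y)|\le d\ell$, so $|Y|\le S$.

**Claim.** *The graph $G-Y$ is connected. For every $Z\subset V\setminus Y$ with $|Z|\le q$, some component $Q$ of $G-Y-Z$ contains all but at most $b$ vertices of $V\setminus Y$.*

To prove the claim, apply Lemma 3.3 to $N(Y)\cup Z$. The resulting component has more than $n/2$ vertices, so it avoids $Y$ and lies in a component $Q$ of $G-Y-Z$. Let $W=V\setminus(Y\cup Z\cup Q)$. Then $|Y\cup W|<n/2$ and $N(W)\subset Y\cup Z$.

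Let $Y'$ be the vertex set of the block of $G[Y\cup W]+xy$ that contains $Y$. It is admissible. Each component of $G[W\setminus Y']$ has at most one neighbor in $Y'$, since otherwise the block could be enlarged. As $G$ is 2-connected, each has a neighbor in $Z$. So there are at most $d|Z|$ such components, and at most $d^2|Z|$ edges join them to $Y'$.

An edge leaving $Y'$ either goes from $Y$ to $V\setminus(Y\cup W)$, or ends in $Z$, or ends in $W\setminus Y'$. At least as many edges leave $Y'$ as leave $Y$. Hence at most $(d+d^2)|Z|$ edges join $Y$ to $W$, and
$$|N(W)|\le(1+d+d^2)|Z|\le4q^2|Z|.$$
Lemma 3.3 now gives $|W\cup Z|\le b$. If $Z=\emptyset$, then $N(W)=\emptyset$ and so $W=\emptyset$. This proves the claim.

*Step 2: Linking the path to the outside.* After deleting fewer than $\lambda$ vertices from $G$, some component has more than $n/2$ vertices and misses fewer than $\ell$. It therefore meets both $P$ and $V\setminus Y$. By Menger's theorem, there are $\lambda$ disjoint paths from $P$ to $V\setminus Y$ whose interiors lie in $Y\setminus V(P)$. Call them *legs*, and order them by their first vertices along $P$.

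Form $q$ groups of $b+1$ consecutive legs, skipping $2bJ$ legs after each group. For $1\le i<q$, the part of $P$ strictly between groups $i$ and $i+1$ has at least $2bJ$ vertices. Fix in it $J$ disjoint subpaths of $2b$ vertices each, called *candidates*.

*Step 3: Reserving segments.* For each $i<q$, independently choose one of these $J$ candidates uniformly at random, and call its vertex set $E_i$. Deleting all the $E_i$ cuts $P$ into paths $P_1,\dots,P_q$, and the legs of group $i$ start on $P_i$.

A *pocket* is a component of $G[Y]-V(P)$ all of whose neighbors in $Y$ lie in $\bigcup_iE_i$. Fewer than $2q\cdot q\cdot2bJ=J^2$ components of $G[Y]-V(P)$ are adjacent to a candidate. One that is adjacent to two candidates becomes a pocket with probability at most $J^{-2}$. We can therefore fix a choice in which every pocket is adjacent to exactly one $E_i$. Let $F_i$ be the union of $E_i$ and its pockets.

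Let $x_i\in P_i$ and $y_i\in P_{i+1}$ be the neighbors of $E_i$ along $P$. Then $G[F_i\cup\{x_i,y_i\}]+x_iy_i$ is 2-connected. To see this, delete any vertex $v$. What remains of the cycle on $E_i\cup\{x_i,y_i\}$ is connected. Every remaining vertex in a pocket of $E_i$ has a path to $P$ in $G[Y]+xy-v$, and this path first meets $P$ in $E_i$. So, by the splitting property, $F_i$ can be divided between $P_i$ and $P_{i+1}$ in any proportion.

*Step 4: An almost exact partition.* Start a set $R_i$ with $P_i$ and the interiors of the legs of group $i$. These sets are disjoint and connected, and they avoid every $F_j$. Each component of $G[Y]-\bigcup_jF_j$ meets some $P_i$. We can thus enlarge the sets, one vertex at a time, until they partition $Y\setminus\bigcup_jF_j$ into connected sets $R_1,\dots,R_q$. Each $R_i$ has at least $b+1$ neighbors in $V\setminus Y$.

Provisionally allot $b$ vertices of $F_i$ to part $i$, and the other $|F_i|-b$ to part $i+1$. Let $n_i'$ be $n_i$ minus the total allotted to part $i$. Then $n_i'\ge|R_i|$, because $n_i\ge|Y|$. The $n_i'$ sum to the order of $G'=G-\bigcup_jF_j$. Apply Lemma 2.2 in $G'$ with these sets and sizes, obtaining $V_1,\dots,V_q$, $U$ and $Z\subset V\setminus Y$.

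At most $b$ vertices of $G'$ are uncovered. Indeed, if any vertex is uncovered, then $|V_j|<n_j'$ for some $j$, so $R_j\subset U$. Take $Q$ as in the claim. It contains one of the $b+1$ neighbors of $R_j$, and by Lemma 2.2(c) it avoids the neighborhood of $U$ in $G'$. Hence $Q\subset U$, and all uncovered vertices lie in $V\setminus(Y\cup Q)$.

Since $G-Y$ is connected, we can add the uncovered vertices one at a time to adjacent sets $V_i$. The total shortfall before this was at most $b$, and at most $b$ vertices were added. So the numbers
$$\Delta_i=\sum_{j\le i}\bigl(|V_j|-n_j'\bigr)$$
satisfy $|\Delta_i|\le b$ and $\Delta_q=0$.

*Step 5: Correcting the sizes.* We have $0\le b-\Delta_i\le2b\le|F_i|$. By Step 3, we can attach $b-\Delta_i$ vertices of $F_i$ to $V_i$ and the rest to $V_{i+1}$. The resulting sets are connected, and the first $i$ of them have total size $n_1+\dots+n_i$ for every $i$. ∎

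**Corollary 4.3.** *There is an absolute constant $C$ such that, if $G$ is connected and vertex-transitive and $Cn^{1-1/1500}\le k<n$, then $\nu_k(G)=\lfloor n/k\rfloor$. The maximum rank is then $\lfloor n/k\rfloor+1$, and the maximum percentile is $1-1/(2\lfloor n/(k+1)\rfloor+2)$.*

*Proof.* Take $C\ge1$ as in Theorem 4.2 and put $q=\lfloor n/k\rfloor$. The hypothesis gives $k\ge Cq^{1410}$. Apply the theorem with $q$ sizes that are each at least $k$. Do the same for $k+1$, and use Lemma 2.1. ∎

### 4.3 Many Subsets Case

When $q$ is large, the set $Z$ in Lemma 2.2 may separate large parts of the graph. We now place the roots at random, so that no set with such a boundary contains many more roots than it has room for.

**Theorem 4.4.** *There is an absolute constant $C$ such that every connected vertex-transitive graph satisfies, for every $k\ge1$,*
$$\nu_k(G)\ge\Bigl\lfloor\bigl(1-Ck^{-1/100}\bigr)\frac nk\Bigr\rfloor.$$

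*Proof.* By increasing $C$, we may assume $k$ is large. Put
$$\varepsilon=k^{-1/100},\qquad k'=\lceil(1+\varepsilon)k\rceil,\qquad q=\lfloor n/k'\rfloor,\qquad m=\lceil k^{1/8}\rceil.$$
We may assume $q\ge1$, so that $n/k=O(q)$. By Theorem 4.1, we may also assume $G$ is not $(k/2)$-narrow.

Let $s_j=2^jm$, let $L$ be the largest index with $s_L\le k/8$, and put $r_j=\rho(s_j)$ for $1\le j\le L$. By Lemma 3.2, $r_j+1=O(s_j^{4/5})$. Also put
$$r_{L+1}=\lceil16\varepsilon^{-4}\rceil(2r_L+1)+r_L=O(k^{0.84}).$$
Packing disjoint balls of radius $r_L$ along a shortest path shows that $B(r_{L+1})$ either equals $V$ or has at least $k\varepsilon^{-4}$ vertices.

Fix a connected set of $m$ vertices. Let $R_1,\dots,R_q$ be its images under independent uniformly random automorphisms. *Walk $i$* starts at a uniformly random vertex of $R_i$ and takes steps of radii $r_1,\dots,r_{L+1}$. Given $R_i$, let $p_i(x)$ be the probability that this walk visits $x$, and let $\pi_i(x)$ be the probability that it ends at $x$.

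Given $R_i$, step $j$ starts at any fixed vertex with probability at most $1/s_{j-1}$. So (1) gives
$$p_i(x)\le\sum_{j=1}^{L+1}\frac{r_j+1}{s_{j-1}}=O(m^{-1/5}+k^{-0.16}).$$
Thus $p_i(x)\le\eta$, where $\eta$ is a fixed multiple of $k^{-1/40}$. Averaged over $R_i$, every step starts at a uniformly random vertex. Hence
$$\mathbb E\,\pi_i(x)=1/n,\qquad \mathbb E\,p_i(x)=O(k^{0.84}/n).$$

Write $t_+=\max(t,0)$. Each of the following four quantities has expectation $O(\varepsilon^2q)$.

- $A_1=\sum_x\bigl(\sum_i\pi_i(x)-1/k'\bigr)_+$. The inner sum has mean $q/n\le1/k'$. If $B(r_{L+1})=V$, it is constant. Otherwise $\pi_i(x)\le\varepsilon^4/k$, so its variance is at most $\varepsilon^4/k^2$. In both cases $\mathbb EA_1\le\varepsilon^2n/k$.
- $A_2=\sum_x\bigl(\sum_ip_i(x)-\varepsilon^2\bigr)_+$. The inner sum $X$ has independent terms in $[0,\eta]$, and its mean is $O(k^{-0.16})$, which is at most $\eta$. So $\mathbb E\,e^{X/\eta}\le e^2$. Since $(X-\varepsilon^2)_+\le\eta e^{(X-\varepsilon^2)/\eta}$, we get $\mathbb EA_2\le n\exp(-\Omega(k^{1/200}))$.
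- $A_3=\sum_{i\ne j}\sum_{x\in R_j}p_i(x)$. By independence, $\mathbb EA_3=O(q^2mk^{0.84}/n)=O(qk^{-0.035})$.
- $A_4$, the number of sets $R_i$ that meet another $R_j$. Here $\mathbb EA_4\le q^2m^2/n=O(qk^{-3/4})$.

Fix an outcome with $A_1+A_2+A_3+A_4=O(\varepsilon^2q)$. Discard the sets counted by $A_4$, and apply Lemma 2.2 to the others with every size bound equal to $k'$. Let $I$ be the set of retained indices $i$ with $R_i\subset U$.

For $i\in I$, walk $i$ either ends in $U$ or visits $N(U)$. In the second case it visits $Z$ or some $R_j$ with $j\ne i$. Summing these probabilities over $I$ gives
$$|I|\le\Bigl(\frac{|U|}{k'}+A_1\Bigr)+(\varepsilon^2q+A_2)+A_3.$$
By Lemma 2.2(a) and (b), every set with $|V_i|<k'$ has $i\in I$, and the sets $V_i$ with $i\in I$ cover $U$. Therefore
$$\sum_i\bigl(k'-|V_i|\bigr)\le k'|I|-|U|=O(\varepsilon^2qk).$$

A set with fewer than $k$ vertices contributes more than $\varepsilon k$ to this sum, so there are $O(\varepsilon q)$ such sets. Every other retained set contains a $k$-component. Thus $\nu_k(G)\ge(1-O(\varepsilon))q>(1-C\varepsilon)n/k-1$ for a suitable $C$. The theorem follows because $\nu_k(G)$ is an integer. ∎

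## 5 Regular Graph Variant

Neither lower bound survives if vertex-transitivity is replaced by regularity. For the exact bound, take $K_4$ and a 2-connected cubic graph $H$ on $m$ vertices. Replace each edge $uv$ of $K_4$ by a copy of $H$ with one edge deleted, joining the ends of that edge to $u$ and $v$, respectively. The result is cubic and has $n=6m+4$ vertices. For $k=m+1$, every $k$-component contains a vertex of $K_4$, so $\nu_k\le4<5=\lfloor n/k\rfloor$.

The asymptotic bound fails even for highly connected and nearly transitive graphs.

**Theorem 5.1.** *Fix an even $\kappa\ge2$. For every $d\ge3\kappa$ there is a $\kappa$-connected $d$-regular graph $G$ with at most three vertex orbits such that, as $d\to\infty$,*
$$\nu_k(G)\le\Bigl(\frac12+o(1)\Bigr)\frac nk\ \text{ for }k=d+1,\qquad \nu_k(G)=o\Bigl(\frac nk\Bigr)\ \text{ for }k=2d+1.$$

*Proof.* For each point of $\mathbb Z_d^\kappa$, take a *cluster*: a copy of $K_{d,d}$ with a matching of $\kappa/2$ edges deleted. Label the ends of the $j$th deleted edge $2j-1$ and $2j$, with all odd labels on one side. For each axis-parallel line of $\mathbb Z_d^\kappa$, add a *line vertex*. If the line has direction $j$, join this vertex to the vertex labeled $j$ in each of the $d$ clusters on the line. The graph is $d$-regular.

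The following maps induce automorphisms: translations, permutations of the coordinate pairs $(2j-1,2j)$, the simultaneous swap within all pairs, and permutations of the unlabeled vertices on one side of a cluster. Together they act transitively on the line vertices, on the labeled vertices, and on the remaining vertices.

Now delete fewer than $\kappa$ vertices. Each cluster keeps at least three vertices on each side, so it stays connected. Call a line *spoiled* if its vertex or a neighbor of its vertex was deleted. Fewer than $\kappa$ lines are spoiled. Two points $p,p'$ that differ only in coordinate $j$ are joined by $\kappa$ routes with no line in common: their common line, and the routes $p,\ p+e_i,\ p'+e_i,\ p'$ for $i\ne j$, where $e_i$ is the $i$th unit vector. Hence all clusters lie in one component. Every surviving line vertex has a surviving neighbor, so $G$ is $\kappa$-connected.

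There are $M=d^\kappa$ clusters and $\kappa M/d$ line vertices, and $n\ge2dM$. A connected set with no line vertex lies in a single cluster, which has $2d$ vertices. Therefore $\nu_{d+1}(G)\le M+\kappa M/d$ and $\nu_{2d+1}(G)\le\kappa M/d$. ∎

## 6 Future Work

The main gap lies between Corollary 4.3 and Theorem 4.4. We do not know whether $\nu_k(G)=\lfloor n/k\rfloor$ for all connected vertex-transitive graphs once $k$ exceeds an absolute constant. Our exact proof corrects all errors in one small region, and a proof for smaller $k$ would presumably need reserved segments throughout the graph. A counterexample for any $k$ would disprove Lovász's conjecture.

Our lower bounds are also existential. Corollary 4.3 gives the maximum rank and percentile, but the proof of Lemma 2.2 does not give a polynomial-time procedure for finding the partition. Such a procedure would extend the algorithmic part of the circulant result in [1] to this range of $k$.
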